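\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Reg}{\mathcal{R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{Continuation methods without the correction step for nonlinearly
constrained optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A continuation method for linear constraints needs no correction step, because
its iterates obey a conservation law. This paper asks for which nonlinear
constraints the same is possible. For $m$ quadratic constraints in $n$
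variables, we construct an explicit rational step that conserves every
constraint exactly, whatever the step length, and costs $O(n^3)$ operations
after a one-time preprocessing. No symmetry is required. The step exists for
every smooth complete intersection of quadrics with $n\ge 2(m+1)^3$, and with
high probability for random quadrics with $n\ge Cm^2$. The resulting
continuation method converges globally, and superlinearly at nondegenerate
minimizers. For polynomial constraints of any degree, we prove that an exactly
feasible method built from arithmetic operations and comparisons can converge
superlinearly, on a set of problems of positive measure, if and only if the
feasible set is unirational. This rules out smooth complete intersections of
quadrics with $n<2m$. Finally, on a smooth feasible curve such methods converge
quadratically, only linearly, or not at all, according as the genus is zero,
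one, or larger.
\end{abstract}

\section{Introduction}

We study the optimization problem with polynomial equality constraints
\begin{equation}\label{NLP}
 \min_{x\in\R^n} f(x)\quad\text{subject to}\quad c(x)=0,
\end{equation}
where $c:\R^n\to\R^m$ and $1\le m<n$. Throughout, the feasible set
$S=\{x:c(x)=0\}$ is nonempty and the Jacobian $J(x)$ of $c$ has rank $m$ on $S$.
Quadratic constraints are the most common case. They describe orthogonality,
prescribed distances, power flows and factorized semidefinite programs. Besides
sequential quadratic programming and penalty methods, problem \eqref{NLP} can be
solved by continuation methods, which follow a descent flow on $S$
\cite{Tanabe,Yamashita}.

For linear constraints, Luo and Xiao \cite{LX} observed that their
regularization continuation method inherits the conservation law of its flow.
Its iterates are feasible for every time step, so they never have to be
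corrected. They named nonlinear constraints as the next goal. The methods now
available for general nonlinear constraints give up this property. They leave
$S$ and return to it approximately, by Newton-type corrections \cite{LXZ,SS},
by homotopies \cite{HH} or by alternating projections \cite{CHH}. Exact formulas
for a feasible step, or retraction \cite{AMS}, are known mainly for sets with a
large symmetry group \cite{PG,WY}. The situation for differential equations is
similar. One quadratic invariant can be conserved by an explicit formula
\cite{Ketcheson}, whereas the general methods for several invariants solve a
nonlinear system at each step \cite{BiK,HLW}. Ayryan et al.\ \cite{AMSY} asked
which varieties carry explicit conservative schemes, and showed that the genus
is an obstruction for curves.

We prove two main results. First, an explicit and exactly conservative step
exists for any number of quadratic constraints, provided that their Hessians
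have enough nonzero eigenvalues (Theorem \ref{THMSTEP} and Corollary
\ref{CORCASES}). To our knowledge, no such step was known for general real
systems of three or more quadrics. Second, we characterize the polynomial
constraints on which an exactly feasible arithmetic method can converge
superlinearly: they are those whose feasible set is unirational. On every other
feasible set, each method gains asymptotically at most $n-m+1$ correct bits per
operation, whatever preprocessing it uses (Theorem \ref{THMDICH}).

In algebraic geometry, a rational retraction is a dominating spray in the sense
of Gromov \cite{Gromov}, and a real variety that has one is called malleable
\cite{BoK}. A rational parametrization does not by itself give a spray, because
it need not have a rational inverse. Sprays are known for smooth complex cubic
hypersurfaces and intersections of two quadrics (see \cite{KZ}), for some
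varieties with quadric fibrations \cite{GM}, and for smooth rational projective
varieties \cite{Banecki}. The real sets treated here need not be rational
(Remark \ref{REMSHARP}). Our construction uses four known ideas: composing
one-parameter families of maps \cite{Gromov}, writing conservative vector fields
as determinants \cite{MQR}, linearizing quadratic equations along a common
isotropic subspace (see, e.g., \cite{KPG}), and Agrachev's index condition for
zeros of quadratic maps \cite[Chapter 20]{AS}. The new point is that $2n$ fixed
random isotropic subspaces generate all feasible directions at all regular
points at once.

Section 2 describes the conservative step and the continuation method. Section 3
proves that the step exists and that the method converges. Section 4 determines
when the correction step cannot be avoided, and Section 5 concludes.

\section{The correction-free continuation method}

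In Sections 2 and 3 the constraints are quadratic:
\[
 c_i(x)=\tfrac12x^TQ_ix+b_i^Tx+\beta_i,\qquad Q_i=Q_i^T,\qquad i=1,\dots,m.
\]
We first recall the flow and state what its discretization must satisfy. Then we
give an elementary conservative step, combine $2n$ such steps into a full one,
and add the control of the time step.

\subsection{The regularized projected Newton flow}

Let $\Reg=\{x\in\R^n:\rank J(x)=m\}$ and $L(x,\lambda)=f(x)+\lambda^Tc(x)$. On
$\Reg$ we define
\[
 P=I-J^T(JJ^T)^{-1}J,\qquad \lambda(x)=-(JJ^T)^{-1}J\nabla f,\qquad
 H=P\,\nabla^2_{xx}L(x,\lambda(x))\,P.
\]
The projected gradient is $p(x)=P\nabla f=\nabla_xL(x,\lambda(x))$, and its zeros
on $S$ are the Karush--Kuhn--Tucker points. The analogue of the flow in
\cite{LX} is
\[
 (\sigma I+H(x))\frac{dx}{dt}=-p(x),\qquad \sigma>0.
\]
Multiplication by $J$ shows that $c$ is constant along its solutions. An Euler
step $x+s$ with $Js=0$ loses this property, since it changes $c_i$ by
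$\frac12s^TQ_is$. We therefore replace $x+s$ by a map of the following kind.

\begin{definition}
A \emph{conservative step} for $c$ is a rational map $\Phi(x,s)$ with values in
$\R^n$, whose denominators do not vanish on $\Reg\times\R^n$, such that
\begin{equation}\label{CONS}
 c(\Phi(x,s))=c(x),\qquad \Phi(x,0)=x,\qquad D_s\Phi(x,0)=P(x)
\end{equation}
for all $x\in\Reg$ and all $s\in\R^n$.
\end{definition}

\subsection{The elementary conservative step}

We call $Z\in\R^{n\times(m+1)}$ a \emph{frame} if
\[
 Z^TQ_iZ=0,\qquad i=1,\dots,m-1.
\]
Let $A$ consist of the first $m-1$ rows of $J(x)Z$, let $a^T$ be its last row,
and let $D=Z^TQ_mZ$. On the affine space through $x$ spanned by a frame, only
the last constraint is nonlinear:
\begin{equation}\label{SLICE}
 c_i(x+Zz)=c_i(x)+(Az)_i\quad(i<m),\qquad
 c_m(x+Zz)=c_m(x)+(a+\tfrac12Dz)^Tz.
\end{equation}
Define the matrix $\Omega\in\R^{(m+1)\times(m+1)}$ and the vector field $V_Z$ by
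\[
 \eta^T\Omega\zeta=\det\begin{bmatrix}A\\ \zeta^T\\ \eta^T\end{bmatrix}
 \quad(\eta,\zeta\in\R^{m+1}),\qquad V_Z(x)=Z\Omega a.
\]
Both are polynomial in $x$. A determinant is alternating in its rows, so
$\Omega^T=-\Omega$ and $A\Omega=0$. Moreover,
\begin{equation}\label{DET}
 \xi^TV_Z(x)=\det\left(\begin{bmatrix}J(x)\\ \xi^T\end{bmatrix}Z\right)
 \qquad(\xi\in\R^n),
\end{equation}
and therefore $J(x)V_Z(x)=0$. The implicit midpoint rule for the field $V_Z$
reduces to a linear system. With a damped step length, it reads
\begin{equation}\label{MOVE}
 \varphi_Z^t(x)=x+hZ\left(I-\tfrac h2\Omega D\right)^{-1}\Omega a,
 \qquad h=\frac{t}{1+t^2\|\Omega D\|_F^2}.
\end{equation}

\begin{lemma}\label{LEMMOVE}
For every frame $Z$, the map $(x,t)\mapsto\varphi_Z^t(x)$ is rational and its
denominators have no real zeros. It satisfies $c(\varphi_Z^t(x))=c(x)$,
$\varphi_Z^0(x)=x$ and $\partial_t\varphi_Z^t(x)|_{t=0}=V_Z(x)$.
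\end{lemma}

\begin{proof}
We have $|h|\,\|\Omega D\|\le1/2$, so the matrix in \eqref{MOVE} is invertible
for all real $x$ and $t$. Thus $\varphi_Z^t(x)=x+Zz$, where
$z=h\Omega(a+\frac12Dz)$. From $A\Omega=0$ we obtain $Az=0$, and from the skew
symmetry of $\Omega$ we obtain $(a+\frac12Dz)^Tz=0$. By \eqref{SLICE}, all
constraints are conserved. The last two identities follow from $h=t+O(t^3)$.
\end{proof}

\subsection{The selection of frames}

For $\lambda\in\R^{m-1}$ or $\lambda\in\R^m$ we write
$Q_\lambda=\sum_i\lambda_iQ_i$. Frames will be obtained under the following
condition, which does not involve $Q_m$, $b_i$ or $\beta_i$.

\begin{assumption}\label{ASSIND}
For every nonzero $\lambda\in\R^{m-1}$, the matrix $Q_\lambda$ has at least
$2m^2$ negative eigenvalues.
\end{assumption}

Applying the condition to $\pm\lambda$ gives $\rank Q_\lambda\ge4m^2$. Put
$q(z)=(z^TQ_1z,\dots,z^TQ_{m-1}z)$. We draw the columns $z_1,\dots,z_{m+1}$ of a
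\emph{random frame} one after another. Given the first $l-1$ columns, let
\begin{align*}
 U_l&=\{z:z^TQ_iz_j=0\text{ for all }i<m,\ j<l\},\\
 Y_l&=\{z\in U_l:q(z)=0,\ Dq(z)U_l=\R^{m-1}\}.
\end{align*}
The set $Y_l$ is a manifold, and it is nonempty by Lemma \ref{LEMZERO} below. We
draw $z_l$ from any probability distribution that has a density on $Y_l$.

Let $Z_1,\dots,Z_{2n}$ be independent random frames, and let
$V(x)=[V_{Z_1}(x),\dots,V_{Z_{2n}}(x)]$. The full step is
\begin{equation}\label{PHI}
 \Phi(x,s)=\varphi_{Z_{2n}}^{\tau_{2n}}\circ\dots\circ\varphi_{Z_1}^{\tau_1}(x),
 \qquad \tau=V(x)^T\left(V(x)V(x)^T+J(x)^TJ(x)\right)^{-1}s.
\end{equation}

\begin{remark}
Finding the frames requires solving homogeneous quadratic equations. This is
done once and does not involve $f$ or the iterates. It plays the role of the
initial QR factorization in \cite{LX}. Afterwards, only linear systems are
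solved.
\end{remark}

\subsection{The adaptive step control}

We take the regularized and damped direction from \cite{LX}. With $p_k=p(x_k)$
and $H_k=H(x_k)$, it is
\begin{equation}\label{DIR}
 \sigma_k=\frac1{\Delta t_k},\qquad B_k=\sigma_kI+H_k,\qquad
 s_k=-\frac{\Delta t_k}{1+\Delta t_k}B_k^{-1}p_k.
\end{equation}
Every trial point is feasible, so $f$ itself can serve as the merit function.
Algorithm \ref{ALG} adjusts the time step by the ratio
\begin{equation}\label{RHO}
 \rho_k=\frac{f(x_k)-f(\Phi(x_k,s_k))}{-p_k^Ts_k}.
\end{equation}

\begin{algorithm}[ht]
\caption{The correction-free regularization continuation method}\label{ALG}
\begin{algorithmic}[1]
\REQUIRE a point $x_0\in S$, a time step $\Delta t_0>0$, a tolerance $\epsilon\ge0$.
\STATE Draw the frames $Z_1,\dots,Z_{2n}$ and set $k=0$.
\WHILE{$\|p_k\|^2>\epsilon^2$}
 \STATE If $B_k\succ0$, compute $s_k$, $\Phi(x_k,s_k)$ and $\rho_k$ from
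 \eqref{PHI}--\eqref{RHO}.
 \IF{$B_k\succ0$ and $\rho_k\ge1/4$}
  \STATE Accept: $x_{k+1}=\Phi(x_k,s_k)$ and $\Delta t_{k+1}=2\Delta t_k$.
 \ELSE
  \STATE Reject: $x_{k+1}=x_k$ and $\Delta t_{k+1}=\Delta t_k/2$.
 \ENDIF
 \STATE Increase $k$ by one.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\section{Algorithm Analysis}

We first show that random frames exist and that their vector fields span the
null space of $J$. This yields the conservative step. We then prove the
convergence of Algorithm \ref{ALG}. We use the standard dimension theory of
semialgebraic sets, and the fact that such a set is a finite union of connected
semialgebraic analytic manifolds \cite[Sections 2.8--2.9]{BCR}.

The first lemma is a weak form of Agrachev's regular zero lemma
\cite[Chapter 20]{AS}. We include its short proof.

\begin{lemma}\label{LEMZERO}
Under Assumption \ref{ASSIND}, every subspace $U\subset\R^n$ of codimension at
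most $m(m-1)$ contains a vector $z$ with $q(z)=0$ and $Dq(z)U=\R^{m-1}$.
\end{lemma}

\begin{proof}
The case $m=1$ is trivial, so let $m\ge2$.

(i) We claim that $q(W)=\R^{m-1}$ for every subspace $W$ of codimension at most
$2m^2-m-1$. For a unit vector $\lambda$, the form $Q_\lambda$ restricted to $W$
has at least $m+1$ negative eigenvalues. By compactness, there is $\gamma>0$,
independent of $\lambda$, such that $m+1$ of them are at most $-\gamma$.

Let $\|y\|<\gamma$, and let $z$ minimize $\|q(z)-y\|$ on the unit sphere of $W$.
Suppose that $\lambda=q(z)-y\ne0$. There is a unit vector $w\in W$, orthogonal
to the $m$ vectors $z,Q_1z,\dots,Q_{m-1}z$, with
$\lambda^Tq(w)\le-\gamma\|\lambda\|$. Then
\[
 q(z\cos\theta+w\sin\theta)-y=\lambda+\sin^2\theta\,(q(w)-y-\lambda),
 \qquad \lambda^T(q(w)-y-\lambda)<0.
\]
For small $\theta\ne0$ this contradicts the choice of $z$. Hence $q(W)$ contains
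a ball around the origin, and the claim follows by homogeneity.

(ii) Choose vectors $y_1,\dots,y_m$ that span $\R^{m-1}$ and have sum zero.
Choose successively $w_j\in U$ with $q(w_j)=y_j$ and $w_j^TQ_iw_l=0$ for $i<m$
and $l<j$. Part (i) allows this, because the subspaces involved have codimension
at most $m(m-1)+(m-1)^2\le2m^2-m-1$. The vector $z=\sum_jw_j$ satisfies $q(z)=0$
and $Dq(z)w_j=2y_j$.
\end{proof}

\begin{lemma}\label{LEMRAND}
Let Assumption \ref{ASSIND} hold, and fix a matrix $\Xi\in\R^{(m+1)\times n}$ of
rank $m+1$. Then a random frame $Z$ satisfies $\det(\Xi Z)\ne0$ with probability
one.
\end{lemma}

\begin{proof}
For $m=1$ we have $Y_l=\R^n$ and the result is clear. For $m\ge2$, we prove by
induction on $l=0,\dots,m+1$ that, almost surely,
\begin{enumerate}
\item[(a)] the rows of $\Xi$ together with the vectors $Q_iz_j$, $i<m$,
$j\le l$, are linearly independent;
\item[(b)] the vectors $\Xi z_1,\dots,\Xi z_l$ are linearly independent.
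\end{enumerate}
Both hold for $l=0$. Fix $z_1,\dots,z_{l-1}$ for which they hold, and let $E$ be
the span of the vectors in (a). Thus $\dim E=m+1+(m-1)(l-1)$. Consider the
semialgebraic set
\[
 N=\{z\in\R^n:Q_\lambda z\in E\text{ for some unit vector }\lambda\in\R^{m-1}\}.
\]
For each $\lambda$, the admissible $z$ form a subspace of dimension at most
$n-4m^2+\dim E$, and $\lambda$ ranges over a sphere of dimension $m-2$. Since
$(m-1)l\le m^2-1$, we obtain
\[
 \dim N\le n-4m^2+(m-1)l+m<n-(m-1)l=\dim Y_l.
\]
So $N\cap Y_l$ is a null set in $Y_l$. This proves (a) for the index $l$.

At a point $z\in Y_l\setminus N$, the normal space of $Y_l$ is spanned by the
vectors $Q_iz$ and $Q_iz_j$ with $i<m$ and $j<l$. The rows of $\Xi$ are
independent modulo this space. Hence $z\mapsto\Xi z$, as a map from $Y_l$ to
$\R^{m+1}$, is a submersion at almost every point. The preimage of the proper
subspace spanned by $\Xi z_1,\dots,\Xi z_{l-1}$ is therefore a null set in
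$Y_l$. This proves (b). For $l=m+1$, statement (b) is the assertion.
\end{proof}

Lemma \ref{LEMRAND} concerns one point and one direction. The next lemma treats
all of them simultaneously.

\begin{lemma}\label{LEMSPAN}
Under Assumption \ref{ASSIND}, with probability one, the range of $V(x)$ equals
$\ker J(x)$ for every $x\in\Reg$.
\end{lemma}

\begin{proof}
The range is contained in $\ker J(x)$ by \eqref{DET}. Define the semialgebraic
sets
\begin{align*}
 \mathcal B_0&=\{(x,\xi):x\in\Reg,\ J(x)\xi=0,\ \|\xi\|=1\},\\
 \mathcal B_j&=\{(x,\xi)\in\mathcal B_{j-1}:\xi^TV_{Z_j}(x)=0\}.
\end{align*}
We must show that $\mathcal B_{2n}$ is almost surely empty.

Condition on $Z_1,\dots,Z_{j-1}$. Write $\mathcal B_{j-1}$ as a finite union of
connected semialgebraic analytic manifolds, and select one point $(x,\xi)$ in
each. At such a point, the matrix with rows $J(x)$ and $\xi^T$ has rank $m+1$.
By \eqref{DET} and Lemma \ref{LEMRAND}, the polynomial $\xi^TV_{Z_j}(x)$ is
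almost surely nonzero at all selected points. Its zero set in each manifold then
has smaller dimension, and it is empty if the manifold is a point. Thus, almost
surely, either $\mathcal B_j$ is empty or
$\dim\mathcal B_j<\dim\mathcal B_{j-1}$. Since $\dim\mathcal B_0<2n$, the result
follows.
\end{proof}

\begin{theorem}\label{THMSTEP}
Under Assumption \ref{ASSIND}, with probability one, the map \eqref{PHI} is a
conservative step. Once the frames are prepared, it can be evaluated in $O(n^3)$
arithmetic operations and comparisons.
\end{theorem}

\begin{proof}
By Lemma \ref{LEMSPAN}, at every $x\in\Reg$ the positive semidefinite matrices
$VV^T$ and $J^TJ$ have the orthogonal complementary ranges $\ker J$ and
$(\ker J)^\perp$. Their sum is therefore invertible, and
\[
 V\tau=VV^T(VV^T+J^TJ)^{-1}s=Ps.
\]
Lemma \ref{LEMMOVE} now shows that $\Phi$ is rational without poles on
$\Reg\times\R^n$, that it conserves $c$, and that $\Phi(x,0)=x$. The chain rule
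gives $D_s\Phi(x,0)s=\sum_j\tau_jV_{Z_j}(x)=Ps$.

We store the products $Q_iZ_j$ and $Z_j^TQ_mZ_j$. Then $J(x)Z_j$ costs $O(m^2n)$
operations. The entries of $\Omega$ are signed maximal minors of $A$, and they
can all be read from one reduced echelon form in $O(m^3)$ operations. Hence
$V(x)$ and the $2n$ elementary steps cost $O(m^2n^2)$, where $m^2\le n$. The
computation of $\tau$ costs $O(n^3)$.
\end{proof}

We say that polynomial constraints form a \emph{smooth complete intersection} if
their homogenizations have linearly independent gradients at every common zero
in $\C^{n+1}\setminus\{0\}$. This holds for almost all coefficients.

\begin{corollary}\label{CORCASES}
A conservative step exists in each of the following cases.
\begin{enumerate}
\item[(a)] $\rank Q_\lambda\ge2m^2(m+1)$ for every nonzero $\lambda\in\R^m$.
\item[(b)] The $m$ quadrics form a smooth complete intersection and
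$n\ge2(m+1)^3$.
\item[(c)] With probability at least $1-3e^{-n/2}$, if $n\ge Cm^2$ and
$Q_i=G_i+G_i^T$ for $i<m$, where all entries of the $G_i$ are independent
standard Gaussian variables. Here $C$ is an absolute constant, and $Q_m$, $b_i$,
$\beta_i$ are arbitrary.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Let $K$ be the compact set of unit vectors $\lambda\in\R^m$ for which
$Q_\lambda$ has fewer than $2m^2$ negative eigenvalues. Suppose that the origin
lies in the convex hull of $K$. By Carath\'eodory's theorem, there is
$\lambda\in K$ such that $-\lambda$ is a positive combination of at most $m$
elements of $K$. The number of negative eigenvalues is subadditive. So
$Q_\lambda$ has fewer than $2m^3$ positive eigenvalues, and its rank is less
than $2m^2(m+1)$, a contradiction.

Hence some hyperplane through the origin misses $K$. Extend a basis of this
hyperplane to a basis of $\R^m$, and replace the constraints by the
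corresponding linear combinations. This changes neither $\Reg$ nor the
conditions \eqref{CONS}, and Assumption \ref{ASSIND} now holds.

(b) Let $\widehat Q_\lambda$ be the matrix of the homogenization of
$\lambda^Tc$, with $\lambda\ne0$. Complete it by $m-1$ other forms to a basis of
the homogenized system. If $\dim\ker\widehat Q_\lambda\ge m$, these $m-1$ forms
have a nontrivial common complex zero in the kernel, and the gradients are
dependent there. Thus $\rank\widehat Q_\lambda\ge n+2-m$. Deleting one row and
one column gives $\rank Q_\lambda\ge n-m\ge2m^2(m+1)$, so (a) applies.

(c) We may assume $m\ge2$. For a symmetric matrix $Q\ne0$, the absolute values
of the eigenvalues have sum at least $\|Q\|_F^2/\|Q\|$. So the number of its
negative eigenvalues is at least
\begin{equation}\label{COUNT}
 \frac{\|Q\|_F^2-\|Q\|\,|\tr Q|}{2\|Q\|^2}.
\end{equation}
For an $N\times k$ standard Gaussian matrix with $N\ge k$, the largest singular
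value is at most $\sqrt N+\sqrt k+t$ and the smallest is at least
$\sqrt N-\sqrt k-t$, each with probability at least $1-e^{-t^2/2}$
\cite[Section 5.3.1]{Vershynin}. We apply this to three objects:
to $\sum_i\lambda_iG_i$ with $t=3\sqrt n$, for $\lambda$ in a $1/2$-net of the
unit sphere with at most $5^m$ points; to the $\binom n2\times(m-1)$ matrix of
the entries of the $Q_i/\sqrt2$ above the diagonal, with $t=\sqrt n$; and to the
vector with entries $\tr Q_i/(2\sqrt n)$, with $t=\sqrt n$. If $C$ is large,
then with the stated probability all unit vectors $\lambda\in\R^{m-1}$ satisfy
\[
 \|Q_\lambda\|\le20\sqrt n,\qquad \|Q_\lambda\|_F\ge n,\qquad
 |\tr Q_\lambda|\le4n.
\]
For large $C$, the bound \eqref{COUNT} is then at least $n/1600\ge2m^2$.
\end{proof}

\begin{remark}\label{REMSHARP}
The order $m^2$ in (c) is optimal for this construction. The subspaces of
dimension $m+1$ depend on $(m+1)(n-m-1)$ parameters, and each imposes
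$(m-1)(m+1)(m+2)/2$ independent linear conditions on $Q_1,\dots,Q_{m-1}$. So
almost no system has a frame of full rank when $n<m(m+3)/2$.

Assumption \ref{ASSIND} does not force $S$ to be rational. Let $E$ have at least
nine eigenvalues of each sign. For small $\delta>0$, the constraints
$x_1^2+\delta x^TEx=1$ and $\|x\|^2=2$ satisfy the assumption and define a
compact set with two components. A compact nonsingular real rational variety is
connected.
\end{remark}

We shall use two estimates, both locally uniform on $\Reg$. They follow from
\eqref{CONS} and from Taylor's formula for $c$:
\begin{equation}\label{LOCAL}
\begin{aligned}
 \Phi(x,s)&=x+P(x)s+O(\|s\|^2),\\
 (I-P(x))(x'-x)&=O(\|x'-x\|^2)\quad\text{whenever }c(x')=c(x).
\end{aligned}
\end{equation}
They show that a conservative step also gives explicit conservative integrators
of every order.

\begin{corollary}
Let $\Phi$ be a conservative step, and let $c$ be an invariant of a smooth
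differential equation on $\Reg$. Let $\Psi_h$ be an explicit one-step method of
order $\nu$ for it. Put $y_0=x$ and $y_{j+1}=\Phi(y_j,\Psi_h(x)-y_j)$. Then the
explicit method $x\mapsto y_{\lceil\log_2(\nu+1)\rceil}$ has order at least
$\nu$ and conserves $c$ exactly.
\end{corollary}

\begin{proof}
Conservation follows from \eqref{CONS}. Let $x(h)$ be the exact solution and
$e_j=x(h)-y_j$. Then $e_0=O(h)$, and \eqref{LOCAL} gives
$e_{j+1}=O(\|e_j\|^2+h^{\nu+1})$. Hence $e_j=O(h^{\min(2^j,\nu+1)})$.
\end{proof}

The remaining analysis follows the usual pattern for trust-region methods
\cite{AMS,LX}.

\begin{assumption}\label{ASSF}
The function $f$ is twice continuously differentiable, the set
$S_0=\{x\in S:f(x)\le f(x_0)\}$ is compact, and $\Phi$ is a conservative step.
\end{assumption}

\begin{lemma}\label{LEMDT}
Under Assumption \ref{ASSF}, there are constants $\bar\sigma,\gamma>0$ such that
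$\sigma_k\le\bar\sigma$ for all $k$, and every accepted step satisfies
$f(x_k)-f(x_{k+1})\ge\gamma\|p_k\|^2$.
\end{lemma}

\begin{proof}
Accepted steps are feasible and decrease $f$, so $x_k\in S_0$. By compactness,
there is $M>0$ such that, for $x\in S_0$ and $\|s\|\le1$,
\[
 \|p(x)\|\le M,\qquad\|H(x)\|\le M,\qquad
 |f(\Phi(x,s))-f(x)-p(x)^Ts|\le M\|s\|^2.
\]
If $\sigma_k\ge4M$, then $B_k\succeq3MI$, $\|s_k\|\le1/3$ and
$-p_k^Ts_k\ge s_k^TB_ks_k\ge3M\|s_k\|^2$. Thus $\rho_k\ge2/3$ and the step is
accepted. Consequently $\sigma_k\le\bar\sigma=\max\{\sigma_0,8M\}$. For an
accepted step,
\[
 f(x_k)-f(x_{k+1})\ge\frac{p_k^TB_k^{-1}p_k}{4(1+\sigma_k)}
 \ge\frac{\|p_k\|^2}{4(1+\bar\sigma)(\bar\sigma+M)}.\qedhere
\]
\end{proof}

\begin{theorem}\label{THMCONV}
Under Assumption \ref{ASSF}, all trial points of Algorithm \ref{ALG} lie in $S$,
and for $0<\epsilon\le1$ the algorithm stops after $O(\epsilon^{-2})$
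iterations. If $\epsilon=0$ and it does not stop, then $p_k\to0$. If, in
addition, $H(x^*)$ is positive definite on $\ker J(x^*)$ at an accumulation
point $x^*$, then $x_k\to x^*$ Q-superlinearly.
\end{theorem}

\begin{proof}
Feasibility follows from \eqref{CONS}. By Lemma \ref{LEMDT}, the sum of
$\|p_k\|^2$ over the accepted steps is at most $(f(x_0)-\min_Sf)/\gamma$. Among
the first $k$ steps, the rejected ones outnumber the accepted ones by
$\log_2(\sigma_k/\sigma_0)\le\log_2(\bar\sigma/\sigma_0)$. This gives the
iteration bound. It also gives $p_k\to0$, since every run of rejected steps is
finite and leaves $p_k$ unchanged.

Now let $x^*$ be as stated, so that $p(x^*)=0$. For $x\in S$ near $x^*$, we have
$H(x)\succeq\mu P(x)$ with a constant $\mu>0$, and \eqref{LOCAL} gives
\begin{equation}\label{PEXP}
 p(x)=P(x)\nabla_xL(x,\lambda(x^*))=H(x)(x-x^*)+o(\|x-x^*\|).
\end{equation}
Hence $x^*$ is an isolated zero of $p$ on $S$, and so an isolated accumulation
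point. The matrix $B_k$ commutes with $P(x_k)$. For $x_k$ near $x^*$ it follows
that $B_k\succ0$, $s_k\in\ker J(x_k)$ and $\|s_k\|\le\|p_k\|/\mu$. The steps
taken from a small ball around $x^*$ therefore tend to zero. If the sequence did
not converge, it would visit a small closed annulus around $x^*$ infinitely
often and accumulate there. Thus $x_k\to x^*$.

On $S$ we have $f=L(\cdot,\lambda(x_k))$. Expanding this function at $x_k$, and
using \eqref{LOCAL} and $p_k\to0$, we obtain
\[
 f(\Phi(x_k,s_k))-f(x_k)=p_k^Ts_k+\tfrac12s_k^TH_ks_k+o(\|s_k\|^2).
\]
Since $-p_k^Ts_k\ge s_k^TH_ks_k\ge\mu\|s_k\|^2$, we have $\rho_k\ge1/2-o(1)$. So
all late steps are accepted and $\sigma_k\to0$. The inverse of $B_k$ is bounded
by $1/\mu$ on $\ker J(x_k)$. Therefore \eqref{DIR}, \eqref{LOCAL} and
\eqref{PEXP} give $s_k=x^*-x_k+o(\|x_k-x^*\|)$, and then
$x_{k+1}-x^*=o(\|x_k-x^*\|)$.
\end{proof}

\section{Limits of Correction-Free Methods}

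In this section the polynomials $c_i$ have arbitrary degrees $d_i$, and $r=n-m$
is the dimension of $S$. We ask what any exactly feasible method can achieve.
The question is in the spirit of McMullen's work on rational root-finding
iterations \cite{McMullen}, but here branching and unlimited memory are allowed.

As test problems we use the objectives $f_u(x)=\frac12\|x-u\|^2$. The parameter
$u$ ranges over a tubular neighbourhood $\mathcal U$ of $S$, on which the
solution $\pi(u)$ of \eqref{NLP} is unique and $\pi:\mathcal U\to S$ is a smooth
submersion.

\begin{definition}
A \emph{feasible arithmetic method} is a deterministic program over the real
numbers \cite{BCSS} with input $u$. It contains finitely many real constants,
which may depend on $c$ in any way. An operation is an addition, subtraction,
multiplication or division, a test of the sign of a stored number, or the output
of a stored vector as an iterate. Division by zero ends the run. All iterates
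must lie in $S$. We denote by $\varepsilon_T(u)$ the least distance from
$\pi(u)$ to an iterate produced in the first $T$ operations.
\end{definition}

The constants make the initial point and all preprocessing free. The model
includes derivatives of $f_u$, linear solves, quasi-Newton updates and ratio
tests. In particular it includes Algorithm \ref{ALG}, once its frames are fixed.
If a method has bounded work per iteration and converges superlinearly to
$\pi(u)$, then $\varepsilon_T(u)^{1/T}\to0$.

We call $S$ \emph{unirational} if there is a real rational map $\phi$ from
$\R^r$ to $\R^n$ such that $c\circ\phi\equiv0$ and $D\phi$ has rank $r$ at some
point. For an irreducible variety this is the usual notion over $\R$. A
conservative step gives such a map, namely $\Phi(x,\cdot)$ restricted to
$\ker J(x)$ for any $x\in S$.

\begin{lemma}\label{LEMANN}
Let $R$ be a rational map from $\R^n$ to $\R^r$, written with a common
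denominator, whose numerators and denominator have degree at most $N\ge1$. If
$\rank DR<r$ everywhere, then $F\circ R\equiv0$ for some nonzero polynomial $F$
of degree at most $rN^{r-1}$.
\end{lemma}

\begin{proof}
Take a point $u_0$ at which $DR$ has maximal rank. Choose an affine subspace
$\Lambda\ni u_0$ of dimension $r-1$ such that $R|_\Lambda$ has the same rank at
$u_0$. Let $k=rN^{r-1}$. For $\deg F\le k$, multiplication of $F\circ R|_\Lambda$
by the $k$-th power of the denominator gives a polynomial of degree at most $kN$
in $r-1$ variables. This defines a linear map, and it has a nontrivial kernel
because
\[
 \binom{kN+r-1}{r-1}\le N^{r-1}\binom{k+r-1}{r-1}
 <\frac{k+r}{r}\binom{k+r-1}{r-1}=\binom{k+r}{r}.
\]
So some $F\ne0$ vanishes on $R(\Lambda)$. By the constant rank theorem,
$R(\Lambda)$ contains the image of a neighbourhood of $u_0$ in $\R^n$. Hence
$F\circ R\equiv0$.
\end{proof}

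We also need the following volume estimate of Wongkew \cite{Wongkew}. Let
$F\ne0$ be a polynomial of degree at most $k$ on $\R^r$, and let $\delta\le1/k$.
The points of a given ball that lie within distance $\delta$ of $\{F=0\}$ have
volume at most $Ck\delta$, where $C$ depends only on $r$ and the radius of the
ball.

\begin{theorem}\label{THMDICH}\leavevmode
\begin{enumerate}
\item[(a)] If $S$ is unirational, there are a feasible arithmetic method, a
constant $\gamma>0$ and a nonempty open set of $u\in\mathcal U$ on which
$\varepsilon_T(u)\le\exp(-2^{\gamma T})$ for all large $T$.
\item[(b)] If $S$ is not unirational, then for every feasible arithmetic method
and almost every $u\in\mathcal U$,
\[
 \varepsilon_T(u)>2^{-(r+1)T}\qquad\text{for all large }T.
\]
\end{enumerate}
Thus superlinear convergence on a set of positive measure is possible if and
only if $S$ is unirational.
\end{theorem}

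\begin{proof}
(a) Let $\phi$ have rank $r$ at $z_0$, so that it is a local chart of $S$. For
$u_0=\phi(z_0)$, the function $f_{u_0}\circ\phi$ has zero gradient and a
positive definite Hessian at $z_0$. For all $u$ near $u_0$, Newton's method for
$f_u\circ\phi$ started at $z_0$ therefore converges quadratically to the
coordinates of $\pi(u)$. Each iteration costs a bounded number of operations,
and we output the feasible points $\phi(z_k)$.

(b) The first $T$ operations have at most $3^T$ sequences of test outcomes. For
a fixed sequence, the stored numbers are rational functions of $u$. Write them
over a common denominator. One operation at most doubles the largest degree that
occurs. Hence every iterate produced so far equals $R(u)$, where $R$ belongs to
a family $\mathcal F_T$ of at most $T3^T$ rational maps of degree at most $2^T$.

Remove from $\mathcal U$ the zero sets of all functions $c_i\circ R$,
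$R\in\bigcup_T\mathcal F_T$, that do not vanish identically. This is a countable
union of null sets. For the remaining $u$, feasibility implies that every
iterate comes from a map $R$ with $c\circ R\equiv0$. Such a map satisfies
\begin{equation}\label{RANK}
 \rank DR<r\quad\text{everywhere},
\end{equation}
since otherwise its restriction to a suitable affine $r$-plane would make $S$
unirational.

Cover $\mathcal U$ by countably many compact boxes $B\subset\mathcal U$, each
with a coordinate projection $\kappa:\R^n\to\R^r$ such that $\kappa\circ\pi$ is
a submersion near $B$. For every Borel set $E\subset\R^r$, the volume of
$\{u\in B:\kappa\pi(u)\in E\}$ is then at most a constant times the volume of
$E$.

Put $\delta_T=2^{-(r+1)T}$ and $k_T=r2^{(r-1)T}$, so that
$k_T\delta_T=r4^{-T}\le1$ for large $T$. Let $R\in\mathcal F_T$ satisfy
\eqref{RANK}. By Lemma \ref{LEMANN}, the image of $\kappa\circ R$ lies in the
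zero set of a nonzero polynomial of degree at most $k_T$. If
$\|R(u)-\pi(u)\|\le\delta_T$, then $\kappa\pi(u)$ lies within $\delta_T$ of this
zero set. Wongkew's estimate, summed over $\mathcal F_T$, gives
\[
 \operatorname{vol}\{u\in B:\varepsilon_T(u)\le\delta_T\}
 \le C_B\,T3^Tk_T\delta_T=C_B\,rT(3/4)^T.
\]
These bounds are summable in $T$. The Borel--Cantelli lemma completes the proof.
\end{proof}

\begin{corollary}\label{CORADJ}
If the constraints form a smooth complete intersection and
$d_1+\dots+d_m\ge n+1$, then no conservative step exists and the lower bound of
Theorem \ref{THMDICH}(b) holds. For quadratic constraints this is the range
$n<2m$.
\end{corollary}

\begin{proof}
The complex projective variety $X$ defined by the constraints is smooth and
connected. Its canonical bundle is $\mathcal O_X(\sum d_i-n-1)$
\cite[Exercise II.8.4]{Hartshorne}, so it carries a nonzero holomorphic
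$r$-form. If $S$ were unirational, $\phi$ would define a dominant rational map
from $\mathbb{CP}^r$ to $X$. The pullback of the form would be nonzero and
holomorphic outside a set of codimension at least two, hence holomorphic
everywhere. But $\mathbb{CP}^r$ has no such form.
\end{proof}

Adding unconstrained variables does not make a set unirational. Hence a large
$n$ alone is not enough in Theorem \ref{THMSTEP}, and some condition on the
Hessians is necessary.

For curves the classification can be completed. The second case below shows that
the linear rate allowed by Theorem \ref{THMDICH}(b) does occur.

\begin{theorem}\label{THMCURVE}
Let the constraints form a smooth complete intersection $X$ of dimension one and
genus $g$, and let $S$ be compact.
\begin{enumerate}
\item[(a)] If $g=0$, some feasible arithmetic method converges quadratically on
a nonempty open set of $u$.
\item[(b)] If $g=1$, the bound of Theorem \ref{THMDICH}(b) holds. Some feasible
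arithmetic method satisfies $\varepsilon_T(u)=O(2^{-\gamma T})$, with
$\gamma>0$, on a nonempty open set of $u$.
\item[(c)] If $g\ge2$, every feasible arithmetic method satisfies
$\inf_T\varepsilon_T(u)>0$ for almost every $u$.
\end{enumerate}
\end{theorem}

\begin{proof}
A curve of genus zero with a real point has a real rational parametrization,
which gives (a). For $g\ge1$ there is a nonzero holomorphic $1$-form, so $S$ is
not unirational, as in Corollary \ref{CORADJ}.

(b) Since $S$ is compact and $X$ is smooth, $S$ is the whole real locus of $X$.
Choose an origin $o\in S$ for the group law $\oplus$ of this elliptic curve. The
group operations are given by finitely many rational formulas, so they have
bounded cost. There is a smooth homomorphism $\psi:\R\to S$ with $\psi'(0)\ne0$.
Fix a small $\delta>0$. For $u$ near $o$, the function $f_u\circ\psi$ is
strictly convex on $[-\delta,\delta]$, and $\psi$ maps its minimizer to
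$\pi(u)$.

Apply the golden section search \cite{Kiefer} to this function. From the
endpoints $t_a,t_b$ and the interior point $t_c$, it forms the trial point
$t_a+t_b-t_c$ and compares two function values. The order of the points is
determined by the earlier comparisons. So the search can be run on $S$ without
computing the parameters, by forming
$\psi(t_a)\oplus\psi(t_b)\ominus\psi(t_c)$. The three starting points are
constants of the program. Each iteration has bounded cost and shortens the
interval by the factor $(\sqrt5-1)/2$.

(c) Let $K$ be the field generated over $\mathbb Q$ by the coefficients of $c$
and the constants of the program. The maps $R$ in the proof of Theorem
\ref{THMDICH} have coefficients in $K$. By \eqref{RANK} with $r=1$, those with
$c\circ R\equiv0$ are constant. So, for almost every $u$, all iterates lie in
$S\cap K^n$. By Faltings' theorem \cite{Faltings}, a curve of genus at least two
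has finitely many points over a finitely generated extension of $\mathbb Q$. For
almost every $u$, the point $\pi(u)$ is outside this finite set.
\end{proof}

Table \ref{TAB} collects some examples. Each rate refers to the best feasible
arithmetic method, on a set of test problems of positive measure.

\begin{table}[ht]
\centering
\caption{Convergence that is attainable without the correction step.}\label{TAB}
\begin{tabular}{|l|l|l|}
\hline
Constraints (smooth complete intersections) & Geometry & Convergence\\ \hline
$m$ quadrics, $n\ge2(m+1)^3$ & conservative step & quadratic\\
$m$ quadrics, $n<2m$ & not unirational & at most linear\\
$x_1^2+x_2^2=1$ & genus 0 & quadratic\\
$x_1^2+x_2^2+x_3^2=1$, $x_1^2+2x_2^2+3x_3^2=3/2$ & genus 1 & linear, no faster\\
$x_1^4+x_2^4=1$ & genus 3 & none\\ \hline
\end{tabular}
\end{table}

\section{Conclusions}

The conservation law behind the method of \cite{LX} extends to any system of
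quadratic constraints whose Hessians have only high-rank combinations. One
rational formula conserves all constraints for every step length, and it gives a
globally and superlinearly convergent continuation method. For general
polynomial constraints, unirationality is the exact condition for superlinear
convergence of a feasible arithmetic method.

The results concern exact arithmetic. We have not bounded the conditioning of
the step \eqref{PHI}, on which the constants in Theorem \ref{THMCONV} depend,
and we report no numerical experiments. The lower bounds do not cover methods
that take square roots or accept approximate feasibility. For random quadrics,
the range $2m\le n<Cm^2$ is not settled here, nor is the existence of
conservative steps for constraints of higher degree in many variables.

\end{document}
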